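# When Bayesian Network Classifiers Are Logistic Regression Models: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian network classifiers are convenient to train discriminatively when they coincide with logistic regression models. For finite-valued variables and strictly positive parameters, Wettig, Grünwald, Roos, Myllymäki and Tirri proved that this happens under a condition on the network structure. Their proof, and its later simplification, repair the logistic parameters table by table until they become probabilities. We prove the theorem in full without any such procedure. We write down the network parameters in closed form and verify them by a one-line induction and the monotonicity of the logarithm. We also prove that the condition is necessary if every variable takes at least two values.

## 1 Introduction

A classifier is used only through the conditional distribution of the class given the attributes, so it is natural to fit it by conditional likelihood. For a Bayesian network this objective can have non-global local maxima, whereas for logistic regression it cannot. Wettig et al. [2003, Thm. 3] gave a structural condition under which the network and its associated logistic model contain the same conditional distributions. It covers Naive Bayes (NB) and tree-augmented Naive Bayes (TAN).

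Our main contribution is a direct proof of their theorem (Thm. 1 below), in the same setting of finite-valued variables and positive parameters. We scale the product of the logistic factors to a joint distribution $Q$ and take the conditional probabilities $Q(x_i\mid pa_i)$ as network parameters. The distribution built from these parameters has the same local marginals as $Q$, and this forces it to equal $Q$.

Wettig et al. also asked whether their condition is necessary. Our second result (Thm. 2 below) shows that it is, provided that each variable has at least two values. The proof of Theorem 1 does not depend on it.

Earlier proofs follow two routes. The original one introduces correcting constants, shows that they cancel, and determines them by an algorithm. The simplest version we know is that of Guo et al. [2005, Sec. 6], who normalize the tables bottom up and compensate for each normalization in another table. They also state a converse, but support it only by observing that this procedure gets stuck. We know of no earlier proof of necessity.

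The other route uses the equivalence of directed and undirected models on perfect graphs [Lauritzen, 1996]. Varando et al. [2018, Sec. 3.5] apply it to binary classifiers. As we recall it, the journal version of the original paper [Roos et al., 2005] also argues this way, so passing to a joint distribution is not our idea.

Our proof uses neither renormalization nor that equivalence. Its two ingredients are classical: marginals can be glued along suitably overlapping sets [Vorob'ev, 1962], and a log-linear distribution is determined by its sufficient marginals [Birch, 1963]. Together they underlie the closed-form estimates for decomposable contingency tables [Lauritzen, 1996, Ch. 4]. What we add is the observation that they settle this theorem directly. Both are proved below in the form needed.

Section 2 defines the two models, and Section 3 recalls the link with logistic regression. Section 4 states the results, and Section 5 compares the proofs. Appendix A contains the proofs.

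## 2 Bayesian Networks and Their L-models

Let $\mathcal B$ be a directed acyclic graph on variables $X_0,\dots,X_{M'}$, where $X_i$ has values in $\{1,\dots,n_i\}$. Write $Pa_i$ for the set of parents of $X_i$, $pa_i$ for a configuration of them, and $Fa_i=Pa_i\cup\{X_i\}$ for the *family* of $X_i$.

The class variable is $X_0$ and its children are $X_1,\dots,X_M$. The remaining variables form a set $Y$, possibly empty, with configurations $y$. By acyclicity we may number the children so that

$$Pa_i\subseteq Y\cup\{X_0,\dots,X_{i-1}\}\qquad(0\le i\le M).\tag{1}$$

In particular, $Pa_0\subseteq Y$.

For $0\le i\le M$, let $f_i$ be a strictly positive function of $x=(x_0,\dots,x_{M'})$ that depends only on $(x_i,pa_i)$. These factors define the conditional distribution

$$p(x_0\mid x_1,\dots,x_{M'})=\frac{\prod_{i=0}^M f_i(x)}{\sum_{x_0'}\prod_{i=0}^M f_i(x_0',x_1,\dots,x_{M'})}.\tag{2}$$

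The *L-model* $\mathcal M^L$ is the set of all conditional distributions of the form (2). The *conditional network model* $\mathcal M^{\mathcal B}$ consists of those that can be written with factors satisfying

$$\sum_{x_i}f_i(x_i,pa_i)=1\qquad\text{for all } i \text{ and } pa_i.\tag{3}$$

These are exactly the class posteriors of Bayesian networks on $\mathcal B$ with positive parameters. Indeed, the tables of the variables in $Y$ do not involve $x_0$ and cancel from the posterior. Positivity is needed for the comparison, since $\mathcal M^L$ contains only positive distributions.

By definition, $\mathcal M^{\mathcal B}\subseteq\mathcal M^L$.

## 3 The L-model as a Logistic Model

The L-parameters of Wettig et al. are the numbers $\theta^L_{x_i\mid pa_i}=\log f_i(x_i,pa_i)$, which range freely over $\mathbb R$. In these parameters, (2) is a multiple logistic regression. Its covariates are the indicators of the configurations of the sets $Fa_i\setminus\{X_0\}$.

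The logarithm of (2) is a linear function of $\theta^L$ minus a log-sum-exp of linear functions. The conditional log-likelihood is therefore concave, and its local maxima are global. Whenever $\mathcal M^{\mathcal B}=\mathcal M^L$, discriminative learning of the network thus becomes an unconstrained concave problem.

## 4 Main Result

The hypothesis is the one introduced by Wettig et al. [2003].

**Condition 1.** Each child $X_j$ of the class variable has a parent $X_i$ with $Pa_j\subseteq Fa_i$.

**Remark.** For such a parent we have $X_0\in Pa_j\subseteq Fa_i$, so $X_i$ is the class variable or one of its children. By (1), it follows that

$$0\le i<j.\tag{4}$$

**Example 1.** In NB and TAN models, either $Pa_j=\{X_0\}$ and we take $i=0$, or $Pa_j=\{X_0,X_i\}$ for another child $X_i$, which is then the required parent. The condition is vacuous if $X_0$ has no children. It fails for $X_0\to X_1\leftarrow X_2$.

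**Theorem 1** (Wettig et al. [2003, Thm. 3], with explicit parameters). *Under Condition 1, $\mathcal M^{\mathcal B}=\mathcal M^L$. Specifically, given positive factors $f_0,\dots,f_M$, define the joint distribution*

$$Q(x)=\frac1Z\prod_{i=0}^M f_i(x),\qquad Z=\sum_x\prod_{i=0}^M f_i(x).\tag{5}$$

*Then replacing every $f_i$ by $Q(x_i\mid pa_i)$ leaves (2) unchanged.*

Wettig et al. showed that the two models differ for the three-node network of Example 1, by exhibiting non-global local maxima. In fact, apart from degenerate cases, they differ whenever the condition fails.

**Theorem 2.** *Suppose that $n_i\ge2$ for all $i$. If $\mathcal B$ violates Condition 1, then $\mathcal M^{\mathcal B}\ne\mathcal M^L$.*

The assumption on the $n_i$ cannot simply be dropped. Giving a child a new one-valued parent destroys Condition 1 but changes neither model.

## 5 Concluding Remarks

A proof by renormalization must specify a sequence of updates. It must then check that each update preserves the classifier and that none spoils an earlier one. In the proof below nothing is updated and no correcting constants are introduced, so those steps do not arise. The parameters are given at the outset, and Condition 1 is used only to see that two distributions agreeing on a set of variables also agree on a subset. Unlike the undirected route, the proof needs no auxiliary graph and no theory of Markov properties.

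The argument of Guo et al. is already brief, and our gain over it lies in removing the procedure rather than in the number of lines. Their procedure remains the better way to compute the parameters, since a naive evaluation of (5) sums over all configurations.

When all variables have at least two values, Theorems 1 and 2 show that Condition 1 characterizes equality of the two models. We do not claim that every structure violating it has non-global local maxima.

## A Proofs

**Proof of Theorem 1.** Define

$$P(x)=Q(y)\prod_{i=0}^M Q(x_i\mid pa_i),\tag{6}$$

with $Q(y)=1$ if $Y$ is empty. By (1), this is the distribution obtained by drawing $Y$ from $Q$ and then drawing $X_0,\dots,X_M$ in turn, each from $Q(\,\cdot\mid pa_i)$. We show that $P=Q$.

The two distributions have the same marginal on $Y$. By induction on $j=0,\dots,M$, they also have the same marginal on $Fa_j$. Indeed, $Pa_j$ lies in $Y$ if $j=0$, and in an earlier family if $j>0$, by Condition 1 and (4). Hence

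$$P(x_j,pa_j)=P(pa_j)\,Q(x_j\mid pa_j)=Q(pa_j)\,Q(x_j\mid pa_j)=Q(x_j,pa_j).$$

By (5) and (6), $\log P-\log Q$ is a sum of terms, each depending only on $Y$ or only on one of these families. It therefore has the same expectation under $P$ and under $Q$:

$$\sum_x\bigl(P(x)-Q(x)\bigr)\bigl(\log P(x)-\log Q(x)\bigr)=0.$$

Since the logarithm is strictly increasing, each summand is positive unless $P(x)=Q(x)$. Thus $P=Q$.

The class posterior of $Q$ is (2). The class posterior of $P$, from which $Q(y)$ cancels, is (2) with the factors $Q(x_i\mid pa_i)$. These factors are positive and satisfy (3), so $\mathcal M^L\subseteq\mathcal M^{\mathcal B}$. The reverse inclusion holds by definition. ∎

**Proof of Theorem 2.** Let $X_j$ be the first child at which Condition 1 fails. We first note that

$$Pa_j\not\subseteq Fa_i\qquad(0\le i<j).\tag{7}$$

Otherwise, take the least $i<j$ with $Pa_j\subseteq Fa_i$. Since the condition fails at $X_j$, we have $X_i\notin Pa_j$. Hence $i\ge1$ and $Pa_j\subseteq Pa_i$. The condition holds at $X_i$, so by (4) we have $Pa_i\subseteq Fa_k$ for some $k<i$. This contradicts the choice of $i$.

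Put $A=Pa_j\setminus\{X_0\}$. Define $p\in\mathcal M^L$ by letting $f_j=e$ when all variables in $Pa_j$ equal 2, and letting all other factor values be 1. The log-odds $\lambda$ of class 2 against class 1 is then 1 when all variables in $A$ equal 2, and 0 otherwise.

Suppose that $p$ is also given by positive factors $\theta_0,\dots,\theta_M$ satisfying (3). Then

$$\lambda=\ell_0+\dots+\ell_M,\qquad\text{where }\ \ell_i=\log\frac{\theta_i|_{x_0=2}}{\theta_i|_{x_0=1}}\tag{8}$$

depends only on $Fa_i\setminus\{X_0\}$.

We claim that $\ell_k$ vanishes identically for all $k\ge j$. If not, take the largest $k\ge j$ for which it does not. By (1), none of $\lambda,\ell_0,\dots,\ell_{k-1}$ depends on $x_k$, so by (8) neither does $\ell_k$. Summing the identity $\theta_k|_{x_0=2}=e^{\ell_k}\,\theta_k|_{x_0=1}$ over $x_k$ and using (3) gives $1=e^{\ell_k}$, a contradiction.

Thus $\lambda=\ell_0+\dots+\ell_{j-1}$. Each of $Fa_0,\dots,Fa_{j-1}$ contains $X_0$, so by (7) each term on the right omits some variable of $A$. Fix the attributes outside $A$, multiply both sides by $\prod_{X_a\in A}(-1)^{x_a}$, and sum over $\{1,2\}^A$. Every term on the right sums to 0, whereas the left side sums to 1. This contradiction shows that $p\notin\mathcal M^{\mathcal B}$. ∎
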